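# A One-Step Proof of the Finite-Sample Bound for Budgeted Active Experimentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Error guarantees for adaptively designed randomized controlled trials (RCTs) rest on a self-normalized bound for ridge regression. This bound is the core of the main theorem of Gao et al. (2026), and its standard proof integrates a continuum of supermartingales against a Gaussian prior. We give a short proof that expands one square, applies two scalar tangent-line inequalities, and finishes as in the proof of Azuma's inequality. It yields the stated bound with a smaller radius. The theorem also asserts conditional unbiasedness of least squares. We show that this clause is false for adaptive designs and prove it for designs fixed in advance. We also give a short proof of the accompanying $\sqrt{d/B}$ minimax lower bound.

## 1 Introduction

Learning a conditional average treatment effect (CATE) on a small experimental budget requires choosing carefully which units to randomize. Once that choice depends on earlier outcomes, fixed-design regression theory no longer applies. Gao et al. (2026) address this in their main finite-sample theorem (their Theorem 4.5), which bounds the error of pseudo-outcome ridge regression by the log-determinant of the information matrix.

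Existing proofs of such bounds mostly follow two routes. One builds a supermartingale for every direction in $\mathbb R^d$ and averages over a prior (Abbasi-Yadkori et al., 2011; Ziemann, 2024). The other introduces an online forecaster, bounds its regret, and converts regret into estimation error (Clerico et al., 2025; Chen et al., 2026). Pseudo-outcomes in an RCT are bounded, which suggests a question: *can the bound be proved as directly as Azuma's inequality?*

In this paper, we show that it can. When a single update is written in coordinates where the *new* information matrix is the identity, the required estimate becomes a three-line calculation. The contributions are these:

**(i)** We prove the deviation bound at full strength from first principles. The proof needs no prior, Gaussian integral, matrix inversion formula or regret theorem, and it does not treat the ridge bias separately.

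**(ii)** We refute the unbiasedness clause with a two-query example. The theorem therefore cannot be proved exactly as printed, and we prove a corrected version of that clause.

**(iii)** We prove the minimax rate by a single Bayes update, without total variation or Kullback–Leibler divergence.

Section 2 fixes the model, Section 3 explains the method, Section 4 states the results, and Section 5 concludes. Appendix A credits and compares earlier arguments. Appendix B contains the proofs, with the whole proof of the deviation bound in Appendix B.1. We do not revisit the central limit theorem of Gao et al.

## 2 Problem Formulation

**Notation.** Queried units are indexed by $t=1,\dots,B$. Unit $t$ has covariates $X_t$, assignment probability $p_t$, treatment $T_t\in\{0,1\}$, potential outcomes $Y_t(0),Y_t(1)$, and observed outcome $Y_t=Y_t(T_t)$. The $\sigma$-field $\mathcal F_0$ holds the observational log, the pool covariates and any random seed of the learner, and $\mathcal F_t$ adds the first $t$ experiments. The CATE is $\tau(x)\triangleq\mathbb E[Y(1)-Y(0)\mid X=x]$. We fix a feature map $\phi$ into $\mathbb R^d$ and write $\phi_t\triangleq\phi(X_t)$ and $\|z\|_A^2\triangleq z^\top Az$.

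**Sampling model.** Each query uses a new unit from an i.i.d. pool, so the past says nothing about its potential outcomes beyond its covariates. In particular,

$$\mathbb E[Y_t(1)-Y_t(0)\mid\mathcal F_{t-1}]=\tau(X_t).\tag{1}$$

Gao et al. use the same identity in proving their Lemma 4.4. The following are their Assumptions 4.1–4.3.

**Assumption 2.1** (Predictable design). Both $X_t$ and $p_t$ are $\mathcal F_{t-1}$-measurable.

**Assumption 2.2** (Randomization and boundedness). Given $\mathcal F_{t-1}$, the treatment $T_t$ is $\mathrm{Bern}(p_t)$ and independent of $(Y_t(0),Y_t(1))\in[0,1]^2$. Also $p_t\in[f_{\min},f_{\max}]\subset(0,1)$.

**Assumption 2.3** (Linear realizability). We have $\tau(x)=\langle\theta_\star,\phi(x)\rangle$, with $\|\theta_\star\|_2\le S$ and $\|\phi(x)\|_2\le L$.

**Estimator.** Define

$$\widetilde Y_t\triangleq\frac{T_tY_t}{p_t}-\frac{(1-T_t)Y_t}{1-p_t},\qquad V_\lambda\triangleq\lambda I_d+\sum_{t=1}^B\phi_t\phi_t^\top,\qquad \widehat\theta_\lambda\triangleq V_\lambda^{-1}\sum_{t=1}^B\phi_t\widetilde Y_t,$$

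and $\widehat\tau_\lambda(x)\triangleq\langle\widehat\theta_\lambda,\phi(x)\rangle$. Throughout,

$$L_p\triangleq\max\Big\{\frac1{f_{\min}},\frac1{1-f_{\max}}\Big\},\qquad \sigma\triangleq L_p+1\le 2L_p .$$

**Objective.** We want to control $\|\widehat\theta_\lambda-\theta_\star\|_{V_\lambda}$. Through it we control the PEHE risk $\mathcal R(\widehat\tau)\triangleq\big(\mathbb E_{X\sim\mathbb P_X}[(\widehat\tau(X)-\tau(X))^2]\big)^{1/2}$ on the target population $\mathbb P_X$.

## 3 Methodology

We follow a single scalar through the experiment. For $z\in\mathbb R^d$ and $A\succ0$, let

$$U(z,A)\triangleq z^\top A^{-1}z-\log\det A .$$

In the proof, $A$ is the running information matrix and $z^\top A^{-1}z$ is the squared estimation error in the $A$-norm, divided by $\sigma^2$. One query changes $U$ as follows.

**Lemma 3.1** (One-step inequality). *Let $A\succ0$, $z,\varphi\in\mathbb R^d$ and $|\xi|\le1$. Put $W=A+\varphi\varphi^\top$ and $a=\varphi^\top W^{-1}z$. Then*

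$$U(z+\xi\varphi,W)-U(z,A)\le 2a\xi-a^2 .$$

Enlarging $A$ to $W$ lowers both terms of $U$. The change in the log-determinant cancels the term quadratic in the noise $\xi$. The change in the quadratic form supplies $-a^2$, which is exactly the compensation needed in the Hoeffding–Azuma estimate $\mathbb E\,e^{a\xi-a^2/2}\le1$ for centered $\xi$. The ridge bias enters only as the initial value of $z$.

## 4 Theoretical Analysis

### 4.1 Unbiasedness and finite-sample error bounds

**Theorem 4.1** (Finite-sample guarantee). *In the model of Section 2, the following hold.*

*(i)* **(Unbiasedness for designs fixed in advance).** *If $\{X_t,p_t\}_{t=1}^B$ is $\mathcal F_0$-measurable and $V_0$ is invertible, then*

$$\mathbb E\big[\widehat\theta_0\mid\{X_t,p_t\}_{t=1}^B\big]=\theta_\star,\qquad \mathbb E\big[\widehat\tau_0(x)\mid\{X_t,p_t\}_{t=1}^B\big]=\tau(x)\quad\text{for all }x.\tag{2}$$

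*(ii)* **(Deviation bound for all adaptive designs).** *Let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\|\widehat\theta_\lambda-\theta_\star\|_{V_\lambda}^2\le\lambda S^2+2\sigma^2\log\frac{\det(V_\lambda)^{1/2}}{\det(\lambda I_d)^{1/2}\,\delta}.\tag{3}$$

*On the same event, for all $x$,*

$$\|\widehat\theta_\lambda-\theta_\star\|_{V_\lambda}\le\beta_B(\delta),\qquad|\widehat\tau_\lambda(x)-\tau(x)|\le\beta_B(\delta)\sqrt{\phi(x)^\top V_\lambda^{-1}\phi(x)},\tag{4}$$

*where*

$$\beta_B(\delta)\triangleq\sigma\sqrt{2\log\frac{\det(V_\lambda)^{1/2}}{\det(\lambda I_d)^{1/2}\,\delta}}+\sqrt\lambda\,S.$$

Display (4) is the conclusion of Gao et al., who require $\sigma\le2L_p$ and prove it with $\sigma=2L_p$. Display (3) is sharper, since it adds the two contributions in squares. Their main text also allows $\lambda=0$, but the radius is then infinite or undefined and there is nothing to prove.

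Part (i) allows the design to depend on the observational log and the pool. Gao et al. assert (2) for every predictable design, and that assertion is false.

**Proposition 4.2** (Failure of conditional unbiasedness). *There is an instance of the model with $d=1$, $B=2$, $V_0=2$ and $\theta_\star=0$ in which $\big|\mathbb E[\widehat\theta_0\mid\{X_t,p_t\}_{t=1}^2]\big|=1$ almost surely.*

The noise is centered given the *past*, whereas (2) also conditions on *later* queries, which can reveal it. Part (ii) never conditions on later queries and is unaffected.

**Corollary 4.3** (PEHE bound). *Let $\Sigma_X\triangleq\mathbb E_{\mathbb P_X}[\phi(X)\phi(X)^\top]$, and suppose $V_0\succeq\rho B\,\Sigma_X$ for some $\rho>0$. For $\lambda>0$, with probability at least $1-\delta$,*

$$\mathcal R(\widehat\tau_\lambda)^2\le\frac{\lambda S^2+\sigma^2d\log\big(1+\frac{BL^2}{\lambda d}\big)+2\sigma^2\log(1/\delta)}{\rho B}.$$

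### 4.2 Minimax lower bound and (near) optimality

We use the hard family of Gao et al. The law $\mathbb P_X$ is uniform on types $x^{(1)},\dots,x^{(d)}$, with $\phi(x^{(j)})=e_j$. For $\theta\in\{-\Delta,\Delta\}^d$, a new unit of type $j$ has

$$Y(1)\sim\mathrm{Bern}\Big(\frac{1+\theta_j}2\Big),\qquad Y(0)\sim\mathrm{Bern}\Big(\frac{1-\theta_j}2\Big),$$

so that $\tau(x^{(j)})=\theta_j$. Their argument counts only the information in the RCT stream. We make this explicit by taking the law of the initial information $\mathcal F_0$ to be the same for all $\theta$. A confounded log of any size can have this property (Appendix B.3).

**Theorem 4.4** (Minimax lower bound). *For $0<\Delta\le1/2$, every adaptive policy and every estimator satisfy*

$$\max_{\theta\in\{-\Delta,\Delta\}^d}\mathbb E_\theta[\mathcal R(\widehat\tau)]\ge\Delta\big(1-\Delta\sqrt{B/d}\big).$$

*In particular, if $B\ge d$ and $S\ge d/(2\sqrt B)$, the minimax risk over $\|\theta\|_2\le S$ is at least $\frac14\sqrt{d/B}$.*

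This is the rate in the appendix version of their Theorem 4.9. Equal allocation across types gives $\rho=1$ in Corollary 4.3. With $\lambda=S^{-2}$ and fixed $\sigma$, the two bounds then agree up to a logarithm.

Some condition on $S$ is necessary, because the zero estimator has risk at most $S/\sqrt d$. The same estimator rules out the extra factor $1/(f_{\min}(1-f_{\max}))$ in their main-text version, since that factor diverges as $f_{\min}\to0$.

## 5 Conclusion

The finite-sample bound for budgeted active experimentation follows from one deterministic inequality and Azuma's argument. Randomization secures this bound under any predictable design, but it does not secure conditional unbiasedness.

The simplification uses the boundedness that the theorem already assumes. For unbounded sub-Gaussian noise, Lemma 3.1 does not apply, and the method of mixtures remains the more general tool.

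## Appendix A: Related Work

Three lines of work bear on this paper: (i) *mixture arguments*, (ii) *recursions and regret bounds*, and (iii) *bias and lower bounds under adaptive sampling*.

**(i) Mixture arguments.** For general sub-Gaussian noise, bound (4) is due to Abbasi-Yadkori et al. (2011), building on Robbins and Siegmund (1970) and de la Peña et al. (2004). Gao et al. follow that proof, and Ziemann (2024) recasts it in PAC-Bayesian form. The exponential potential used here is the one their Gaussian integral produces, shifted by the ridge bias. Simpson et al. (2026) also treat the bias as an offset of the martingale.

**(ii) Recursions and regret bounds.** Recursions for the quadratic form go back to Lai and Wei (1982). Dani et al. (2008) combine one with Freedman's inequality and obtain a larger radius. Dekel et al. (2012) and Jun and Kim (2024) work from the regret of online ridge regression, which leaves a sum of weighted prediction losses to control.

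The closest route to ours combines the regret bound of Vovk (2001) and Azoury and Warmuth (2001) with a scalar supermartingale. It is described by Clerico et al. (2025, Section 1) and Chen et al. (2026), following Rakhlin and Sridharan (2017). Summing Lemma 3.1 from $z=0$ gives exactly that regret bound, so we do not claim the inequality as new. Foster et al. (2018, Section 7.3) use a potential of the same form as a Burkholder function, and Janz (2026) verifies a Bennett-type potential step by step through a more delicate argument.

Our contribution is the short derivation. One change of coordinates handles the quadratic form and the determinant together. Applying it to the estimation error itself removes the forecaster, the comparator and the conversion step.

**(iii) Bias and lower bounds under adaptive sampling.** It is well known that adaptive sampling biases least squares and sample means (Deshpande et al., 2018; Shin et al., 2020). Proposition 4.2 is a small instance within the present model. Adaptive lower bounds usually follow Assouad's method, as in Arias-Castro et al. (2013) and Gao et al. We keep the hypercube prior but bound the variation of the posterior martingale, a device familiar from Aumann and Maschler (1995).

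**Table 1.** Ingredients of proofs of the deviation bound. Every row also uses a scalar exponential-moment bound and Markov's inequality.

| Proof | Auxiliary objects | Further tools |
|---|---|---|
| **This paper** | One scalar process | $(1-s)^{-1}\ge1+s$ and $\log(1-s)\le-s$ |
| Mixture | Supermartingales indexed by $\mathbb R^d$, Gaussian prior | Tonelli's theorem, $d$-dimensional Gaussian integral |
| PAC-Bayes | The same family, prior, posterior | Donsker–Varadhan formula, Gaussian relative entropy |
| Regret reduction | Online forecaster, comparator, excess-loss process | Regret theorem, identity linking regret to the error norm |

## Appendix B: Theoretical Analysis

### B.1 The finite-sample deviation bound

**Proof of Lemma 3.1.** Put $u=W^{-1/2}z$ and $v=W^{-1/2}\varphi$. Then $a=u^\top v$ and $W^{-1/2}AW^{-1/2}=I_d-vv^\top\succ0$. Each eigenvalue $s$ of $vv^\top$ therefore lies in $[0,1)$, where $(1-s)^{-1}\ge1+s$ and $\log(1-s)\le-s$. Hence

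$$\begin{aligned}U(z+\xi\varphi,W)-U(z,A)&=\|u+\xi v\|_2^2-u^\top(I_d-vv^\top)^{-1}u+\log\det(I_d-vv^\top)\\&\le\|u+\xi v\|_2^2-\big(\|u\|_2^2+a^2\big)-\|v\|_2^2\\&=2a\xi-a^2-(1-\xi^2)\|v\|_2^2\;\le\;2a\xi-a^2.\qquad\square\end{aligned}$$

**Proof of Theorem 4.1(ii).**

**Step 1: the noise is centered and bounded.** Let $\xi_t\triangleq(\widetilde Y_t-\tau(X_t))/\sigma$. Given $\mathcal F_{t-1}$ and the unit's potential outcomes, $\widetilde Y_t$ equals $Y_t(1)/p_t$ with probability $p_t$ and $-Y_t(0)/(1-p_t)$ otherwise. So its conditional mean is $Y_t(1)-Y_t(0)$, and $|\widetilde Y_t|\le L_p$. By (1) and $|\tau|\le1$,

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad|\xi_t|\le1.\tag{5}$$

**Step 2: one query.** Define

$$A_0=\lambda I_d,\quad z_0=-\lambda\theta_\star/\sigma,\qquad A_t=A_{t-1}+\phi_t\phi_t^\top,\quad z_t=z_{t-1}+\xi_t\phi_t,$$

and let $U_t\triangleq U(z_t,A_t)$. The number $a_t\triangleq\phi_t^\top A_t^{-1}z_{t-1}$ is $\mathcal F_{t-1}$-measurable. By convexity, $e^{a\xi}\le\cosh a+\xi\sinh a$ for $|\xi|\le1$, and comparing power series gives $\cosh a\le e^{a^2/2}$. This is the classical step of Hoeffding (1963) and Azuma (1967). With Lemma 3.1 and (5), it gives

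$$\mathbb E\big[e^{(U_t-U_{t-1})/2}\mid\mathcal F_{t-1}\big]\le\mathbb E\big[e^{a_t\xi_t-a_t^2/2}\mid\mathcal F_{t-1}\big]\le e^{-a_t^2/2}\cosh a_t\le1 .$$

**Step 3: Markov's inequality.** The tower rule gives $\mathbb E\,e^{(U_B-U_0)/2}\le1$. Thus $U_B-U_0\le2\log(1/\delta)$ with probability at least $1-\delta$. Since $A_B=V_\lambda$ and $\sigma z_B=\sum_t\phi_t\widetilde Y_t-V_\lambda\theta_\star=V_\lambda(\widehat\theta_\lambda-\theta_\star)$,

$$U_B-U_0=\frac{\|\widehat\theta_\lambda-\theta_\star\|_{V_\lambda}^2-\lambda\|\theta_\star\|_2^2}{\sigma^2}-\log\frac{\det V_\lambda}{\det(\lambda I_d)} .$$

This proves (3). The two bounds in (4) follow from $\sqrt{x+y}\le\sqrt x+\sqrt y$ and Cauchy–Schwarz. $\square$

### B.2 Unbiasedness and the PEHE bound

**Proof of Theorem 4.1(i).** Let $\mathcal G\subseteq\mathcal F_0$ be generated by the design. By (5) and the tower rule, $\mathbb E[\xi_t\mid\mathcal G]=0$. The error

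$$\widehat\theta_0-\theta_\star=\sigma\sum_{t=1}^BV_0^{-1}\phi_t\,\xi_t$$

is a linear combination of these bounded variables with $\mathcal G$-measurable coefficients, so its conditional mean is zero. Taking the inner product with $\phi(x)$ gives the second identity. $\square$

**Proof of Proposition 4.2.** Take a pool of three units with i.i.d. uniform covariates on $[0,1]$. Let $\phi\equiv1$, $Y(0)=Y(1)=1$ and $p_t=1/2$. Then $\theta_\star=0$, $V_0=2$ and $\widetilde Y_t=4T_t-2$.

Query the unit with the median covariate first. Then query the largest if $T_1=1$, and the smallest otherwise. This design is predictable. It determines $T_1=\mathbf 1\{X_2>X_1\}$ and is independent of $T_2$. Since $\widehat\theta_0=(\widetilde Y_1+\widetilde Y_2)/2$,

$$\mathbb E\big[\widehat\theta_0\mid\{X_t,p_t\}_{t=1}^2\big]=2T_1-1\in\{-1,1\}.\qquad\square$$

**Proof of Corollary 4.3.** We have

$$\mathcal R(\widehat\tau_\lambda)^2=\|\widehat\theta_\lambda-\theta_\star\|_{\Sigma_X}^2\le\frac{\|\widehat\theta_\lambda-\theta_\star\|_{V_\lambda}^2}{\rho B}.$$

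The arithmetic–geometric mean inequality gives $\det V_\lambda\le(\mathrm{Tr}(V_\lambda)/d)^d\le(\lambda+BL^2/d)^d$. Now apply (3). $\square$

### B.3 The minimax lower bound

**Proof of Theorem 4.4.** Put $\theta=\Delta\omega$ with $\omega$ uniform on $\{-1,1\}^d$. It suffices to bound the average risk from below.

**Step 1: one query moves the posterior little.** Let $s_t\triangleq(2T_t-1)(2Y_t-1)$. The new data at time $t$ are equivalent to $(T_t,s_t)$, and $T_t$ is independent of $\omega$ given $\mathcal F_{t-1}$. If type $j$ is queried, then in either arm $s_t=s\in\{-1,1\}$ has likelihood $(1+\Delta s\omega_j)/2$.

We claim that the posterior given $\mathcal F_t$ has the form $\prod_j(1+m_{t,j}\omega_j)/2$. This holds at $t=0$ with $m_0=0$. A query of type $j$ changes only factor $j$. Writing $m=m_{t-1,j}$,

$$(1+m\omega_j)(1+\Delta s\omega_j)=(1+\Delta sm)(1+m'\omega_j),\qquad m'=m+\frac{\Delta s(1-m^2)}{1+\Delta sm}.$$

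By Bayes' rule the product form persists. The value $s$ has conditional probability $(1+\Delta sm)/2$ and leads to $m_{t,j}=m'$. Thus $m'-m$ has conditional mean zero and conditional second moment

$$\frac{\Delta^2(1-m^2)^2}{1-\Delta^2m^2}\le\Delta^2 .$$

Martingale increments are orthogonal, so $\mathbb E\|m_B\|_2^2\le B\Delta^2$.

**Step 2: an uncertain sign forces error.** Each value of $\omega_j$ has posterior probability at least $(1-|m_{B,j}|)/2$, and $|y-\Delta|+|y+\Delta|\ge2\Delta$ for every real $y$. Using Cauchy–Schwarz in the first and last inequalities,

$$\mathbb E[\mathcal R(\widehat\tau)]\ge\frac1d\sum_{j=1}^d\mathbb E\big|\widehat\tau(x^{(j)})-\theta_j\big|\ge\frac\Delta d\sum_{j=1}^d\big(1-\mathbb E|m_{B,j}|\big)\ge\Delta\big(1-\Delta\sqrt{B/d}\big).$$

For the last assertion take $\Delta=\frac12\sqrt{d/B}$. Then $\Delta\le1/2$ and $\|\theta\|_2=d/(2\sqrt B)\le S$. $\square$

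**An uninformative log.** For a logged unit of type $j$, let the treatment and the observed outcome be independent fair coins. Draw the unobserved outcome as $Y(1)\sim\mathrm{Bern}(\frac12+\theta_j)$ if the unit is untreated, and as $Y(0)\sim\mathrm{Bern}(\frac12-\theta_j)$ if it is treated. The potential outcomes then have the marginals required in Section 4.2, while the law of the recorded data does not depend on $\theta$.
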